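# How Many Rounds Does Multi-task Reinforcement Learning Need? A Sharp Threshold for Bilinear Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with limited adaptivity collects data in rounds. It runs arbitrary policies in each round and sees the results when the round ends. We determine how many rounds sample-efficient learning requires in Bilinear classes of dimension $d$ and horizon $H$, with a finite hypothesis class and bounded features and discrepancies. The threshold is $dH$, whatever the number $M$ of tasks and the rank of their shared representation. For every fixed $\gamma>0$, $(1+\gamma)dH$ rounds and polynomially many episodes suffice, and the entropy of the joint class is paid once for all tasks. With fewer than $dH$ rounds, no polynomial number of episodes suffices in the worst case.

The obstruction persists in two standard models. Deterministic two-action MDPs of Bellman rank $d$ need $(1-\gamma)dH$ rounds when $H\gg\log^2(dH)$. Linear $Q^*/V^*$ models with known features and large action sets need $dH/\mathrm{polylog}(dH)$ rounds, once $d$ and $H$ exceed a polylogarithm. We also show that requiring a single joint hypothesis as output can multiply the number of rounds by $M$. All results are information-theoretic.

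## 1 Introduction

In many applications of Reinforcement Learning (RL), running more episodes in parallel is cheap, while stopping to retrain and redeploy is expensive. The number of rounds of data collection is then a basic cost, alongside the number of samples.

Bilinear classes (Du et al., 2021) cover most models in which RL is known to be sample efficient in large state spaces. Their algorithm, BiLin-UCB, takes $\tilde O(dH)$ rounds. Anonymous (n.d.) extended the framework to $M$ tasks with a shared rank-$k$ representation. That algorithm pools data to save samples, but takes $\tilde O(MdH)$ rounds. In linear MDPs, by contrast, about $H$ rounds suffice under a reachability condition, because a mixture of policies explores all $d$ directions at once (Huang et al., 2022).

This leaves two questions. Does sharing data across tasks require more rounds? And can the $d$ directions of a Bilinear class always be explored in parallel? We answer both in the negative.

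1. **Sharing needs no extra rounds.** An algorithm based on an ordered list of hypotheses learns all tasks in $(1+\gamma)dH$ rounds. Its sample size scales with $M+\log|\mathcal G|$, where $\mathcal G$ is the finite joint class (Theorem 5.2).
2. **Exploration is sequential.** Fewer than $dH$ rounds are insufficient for polynomial sample complexity (Theorem 5.3). Outside the regime of very small $H$ or $d$, nearly the same bound holds for Bellman rank and for linear $Q^*/V^*$ models (Theorems 5.4 and 5.5).
3. **The factor $M$ comes from the form of the output.** A learner that must return one joint hypothesis with total suboptimality below $1$ can need almost $MdH$ rounds (Theorem 5.6).

**Notations.** We write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$, $\|x\|_A^2=x^\top Ax$ and $x_{1:i}=(x_1,\dots,x_i)$. The symbol $\tilde O$ hides factors polylogarithmic in $M,T,1/\gamma,1/\epsilon,1/\delta$ and the bounds of Assumption 5.1.

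**Roadmap.** Sections 2 and 3 give the protocol and the model. Section 4 presents the algorithm, Section 5 the theorems and Section 6 the main ideas. Complete proofs are in Appendices A and B.

### 1.1 Related Work

**General function approximation.** OLIVE (Jiang et al., 2017) and BiLin-UCB stop after $\tilde O(dH)$ iterations. Xiong et al. (2024) bound the number of policy switches in general classes, again with linear dependence on the dimension.

**Limited adaptivity.** The closest work is Huang et al. (2022). For linear MDPs they prove an $\Omega(dH)$ lower bound when each round runs one deterministic policy. For arbitrary policies their bound is $\tilde\Omega(H)$, which is attainable under reachability; see also Qiao & Wang (2023). Johnson et al. (2024) prove an $\Omega(\log\log d)$ bound for discounted problems with linear values. We know of no earlier lower bound polynomial in $d$ that allows arbitrary policies and concerns an RL class learnable with full adaptivity.

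**Multi-task RL.** Hu et al. (2021), Lu et al. (2022) and Anonymous (n.d.) select the hypothesis with the largest total value over tasks. Our algorithm replaces this rule.

**Borrowed techniques.** The determinant potential is standard (Abbasi-Yadkori et al., 2011). Secrets that unlock one another underlie round lower bounds in optimization (Nemirovski, 1994; Balkanski & Singer, 2018). Locating a disagreement by bisection is familiar from refereed delegation (Canetti et al., 2011). Geometrically decaying values, and quadratics in Hamming distance, come from Weisz et al. (2021; 2022).

## 2 Preliminaries

There are $M$ episodic MDPs of horizon $H$, each with a fixed initial state. Rewards are nonnegative, and the total reward of an episode is at most $1$. Step $h$ produces the observation $o_h=(s_h,a_h,r_h,s_{h+1})$. In task $m$, the value of a policy $\pi$ is $V_m^\pi$ and the optimal value is $V_m^*$.

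A **$(T,N)$-learner** uses at most $T$ rounds and at most $N$ episodes in total. At the start of a round it submits a list of task–policy pairs, and at the end it receives one independent episode for each pair. Policies may be randomized and may depend on the history within their own episode.

The learner finally returns policies $\hat\pi_1,\dots,\hat\pi_M$. Its **average suboptimality** is
$$\frac1M\sum_{m=1}^M\big(V_m^*-V_m^{\hat\pi_m}\big).$$
Its total suboptimality is $M$ times this quantity.

## 3 Multi-task Bilinear Class

Let $\mathcal G$ be a known finite class. Each $g\in\mathcal G$ specifies functions $Q_{m,h,g}$ with values in $[0,1]$, their maxima $V_{m,h,g}$ over actions, and greedy policies $\pi_{m,g}$. We set $V_{m,H+1,g}=0$ and write $V_m(g)$ for the value that $g$ predicts at the initial state of task $m$.

**Definition 3.1** (Du et al., 2021; Anonymous, n.d.). The tasks form a *multi-task Bilinear class of dimension $d$ and rank $k$* if some $g^*\in\mathcal G$ gives the optimal $Q$-functions of all tasks, and there are maps $W_{m,h},X_{m,h}:\mathcal G\to\mathbb R^d$ with the following properties. Put $\Delta_{m,h}(g)=W_{m,h}(g)-W_{m,h}(g^*)$.

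1. For every $g$ and $h$, the vectors $W_{1,h}(g),\dots,W_{M,h}(g)$ span at most $k$ dimensions.
2. For every $g,m,h$,
$$\big|\mathbb E_{\pi_{m,g}}[Q_{m,h,g}(s_h,a_h)-r_h-V_{m,h+1,g}(s_{h+1})]\big|\le|\langle\Delta_{m,h}(g),X_{m,h}(g)\rangle|.\tag{1}$$
3. There are known policies $\pi_{\mathrm{est},m}(f)$ and known discrepancies $l_{m,h,f}$ such that, if $\pi_{m,f}$ acts before step $h$ and $\pi_{\mathrm{est},m}(f)$ acts at step $h$, then for every $g$,
$$\mathbb E[l_{m,h,f}(o_h,g)]=\langle\Delta_{m,h}(g),X_{m,h}(f)\rangle.\tag{2}$$

The learner need not know $W$ or $X$. We use two single-task examples from Du et al. (2021).

**Example 3.2 (Bellman rank).** The residual of $g$ at a state $s$ is
$$\mathcal E_{h,g}(s)=V_{h,g}(s)-\mathbb E[r_h+V_{h+1,g}(s_{h+1})\mid s_h=s,\ a_h=\pi_g(s)].$$
Suppose that $\mathbb E_\pi[\mathcal E_{h,g}(s_h)]=\langle W_h(g),X_h(\pi)\rangle$ in $\mathbb R^d$ for *every* policy $\pi$. We then say that the Bellman rank is at most $d$. Jiang et al. (2017) require this only for greedy policies. With $A$ actions, (1) and (2) hold for the uniform estimation policy and
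$$l_h(o_h,g)=A\,\mathbf 1\{a_h=\pi_g(s_h)\}\big(V_{h,g}(s_h)-r_h-V_{h+1,g}(s_{h+1})\big).$$

**Example 3.3 (Linear $Q^*/V^*$).** Known features satisfy $Q_h^*=\langle\phi,w_h^*\rangle$ and $V_h^*=\langle\psi,\theta_h^*\rangle$ at all states and actions. Hypotheses are parameters with $\max_a\langle\phi(s,a),w_h\rangle=\langle\psi(s),\theta_h\rangle$ at all states. With $d$-dimensional features, this is a Bilinear class of dimension $2d$, where $W_h=(w_h,\theta_{h+1})$ and $X_h(f)=\mathbb E_{\pi_f}(\phi(s_h,a_h),-\psi(s_{h+1}))$.

## 4 Learning with an Ordered List of Hypotheses

A hypothesis of largest total value can be pessimistic on many tasks. Those tasks may then neither explore nor find a good policy. We could let each task choose its own most optimistic hypothesis, but a pooled confidence set only controls errors averaged over tasks. Each task might then choose a hypothesis whose error is concentrated on that very task.

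Algorithm 1 offers all tasks one list of hypotheses and charges $j\alpha$ for using the $j$-th entry.

---

**Algorithm 1** List optimism

**Input:** rounds $T$, batch size $n$, charge $\alpha$, radius $\beta$. Set $K=\lceil1/\alpha\rceil+1$.

For $t=1,\dots,T$:

1. Form the confidence set
$$\mathcal G^{(t)}=\Big\{g\in\mathcal G:\ \frac1M\sum_m\hat l_{m,h,\tau}(g)^2\le\beta\ \text{ for all }\tau<t,\ h\in[H]\Big\}.$$
If it is empty, return arbitrary policies.
2. Choose $g_1,\dots,g_K\in\mathcal G^{(t)}$, with repetitions allowed, to maximize
$$\sum_mU_{m,t},\qquad U_{m,t}=\max_{j\in[K]}\{V_m(g_j)-j\alpha\}.\tag{3}$$
Let $f_{m,t}$ be an entry that attains $U_{m,t}$.
3. In a single round, collect the following data for every task $m$.
   - For each $h$, run $n$ episodes as in (2) with $f=f_{m,t}$. Let $\hat l_{m,h,t}(g)$ be the empirical mean discrepancy.
   - Run $n$ episodes of $\pi_{m,f_{m,t}}$ and record the mean return.

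**Return**, for each task separately, the policy with the best recorded return.

---

The algorithm uses neither $k$ nor a class of candidate features. We make no claim that (3) can be solved efficiently.

## 5 Main Theory

**Assumption 5.1.** There are known $C_W,C_X,C_l\ge1$ with $\|\Delta_{m,h}(g)\|_2\le C_W$, $\|X_{m,h}(g)\|_2\le C_X$ and $|l_{m,h,f}|\le C_l$.

**Theorem 5.2 (Upper bound).** *Consider a multi-task Bilinear class that satisfies Assumption 5.1. Let $\epsilon,\delta\in(0,1)$, and let $T=(1+\gamma)dH$ be any integer greater than $dH$. Put*
$$\alpha=\frac{\gamma\epsilon}{12(1+\gamma)},\qquad\Lambda=1+\frac{(1+\gamma)H^3C_W^2C_X^2}{\alpha^2}.$$
*With $n$ and $\beta$ as in Appendix A, Algorithm 1 has average suboptimality at most $\epsilon$ with probability at least $1-\delta$. It uses $T$ rounds, and its number of episodes is*
$$\tilde O\left(\frac{(1+\gamma)^4}{\gamma^2}\,\Lambda^{2/\gamma}\cdot\frac{C_l^2d^2H^5\,(M+\log|\mathcal G|)}{\epsilon^2}\right).$$

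This is polynomial for every fixed $\gamma>0$. If $\gamma$ is a sufficiently large constant multiple of $\log(2HC_WC_X/\epsilon)$, then $\Lambda^{2/\gamma}=O(1)$. The algorithm then uses $\tilde O(dH)$ rounds and $\tilde O(C_l^2d^2H^5(M+\log|\mathcal G|)/\epsilon^2)$ episodes.

Separate runs of BiLin-UCB also take $\tilde O(dH)$ rounds, but they pay the sum of the single-task entropies. For discretized rank-$k$ linear models, that sum is of order $HMd$, whereas $\log|\mathcal G|$ is of order $Hk(M+d)$, up to logarithms. The sample bound stated by Anonymous (n.d.) has one fewer factor of $d$ than ours. It requires realizable feature classes and $\tilde O(MdH)$ rounds.

In the lower bounds, the learner knows the entire family of possible environments. It **solves** the family if, on every member, its average suboptimality is at most $1/4$ with probability at least $1/2$. Throughout, put
$$q=\lceil\log_2(dH)\rceil+2.$$

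**Theorem 5.3 (Lower bound for Bilinear classes).** *For all positive integers $d,H,M,L$, there is a family of multi-task Bilinear classes of dimension $d$ and rank $1$ with the following properties. It has $2^{dHL}$ hypotheses and actions, $C_X=C_l=1$ and $C_W=\sqrt d$. Every $(T,N)$-learner that solves it with $T<dH$ has $N+1\ge2^L/(4dH)$.*

Since $L$ is arbitrary and $\log_2|\mathcal G|=dHL$, Theorems 5.2 and 5.3 place the threshold at $dH$, including the leading constant. The next two theorems show that this does not depend on the freedom to choose an unusual discrepancy.

**Theorem 5.4 (Bellman rank).** *Let $\gamma\in(0,1)$ and suppose $L=\lfloor(\gamma H-3)/q\rfloor\ge1$. There is a family of deterministic two-action MDPs of Bellman rank at most $d$, with a realizable class satisfying $\log_2|\mathcal G|\le dH^2$, on which every $(T,N)$-learner that solves the family with $T\le(1-\gamma)dH$ has*
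$$N+1\ge2^L/(4q).$$
*Assumption 5.1 holds with $C_X=1$, $C_W=\sqrt d$ and $C_l=4$.*

**Theorem 5.5 (Known linear features).** *Let $L\ge1$ be an integer and put $D=qL$. Suppose $d\ge4D^3$ and $H\ge3D^2$. There is a family of linear $Q^*/V^*$ models with deterministic transitions and common features in the unit ball of $\mathbb R^d$. It has at most $2^{dHL}$ members and actions, and its parameters have norm at most $\sqrt d$. Every $(T,N)$-learner that solves it with $T+1\le dH/(170D^7)$ has*
$$N+1\ge2^L/(11D^3).$$

Taking $L=\lceil\log_2^2(dH)\rceil$ shows that polynomial sample complexity requires $dH/\mathrm{polylog}(dH)$ rounds in this model. Theorems 5.4 and 5.5 also hold for $M$ identical tasks, which have rank $1$.

Finally, call a learner **proper** if it returns $(\pi_{m,g})_{m\in[M]}$ for a single $g\in\mathcal G$. It may still explore with arbitrary policies. The algorithm of Anonymous (n.d.) is proper.

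**Theorem 5.6 (Proper learners).** *Take $\gamma$ and $L$ as in Theorem 5.4. For every $M$, there is a family of $M$-task Bilinear classes of dimension $d$ and rank $2$, with $\log_2|\mathcal G|\le MdH^2$ and the same constants $C_X,C_W,C_l$. Each task has two actions and Bellman rank at most $d$. Suppose a proper $(T,N)$-learner has total suboptimality below $1$ with probability at least $1/2$ on every member. If $T\le(1-\gamma)MdH$, then $N+1\ge2^L/(4q)$.*

On the same family, Theorem 5.2 with $\epsilon=1/(2M)$ reaches this accuracy in $(1+\gamma)dH$ rounds with polynomially many episodes.

## 6 Technique Overview

**Optimism on each task.** Insert $g^*$ at the head of the list in (3). This costs $\alpha$ per task and recovers every task's shortfall from $V_m(g^*)$. An optimal list therefore has average shortfall at most $\alpha$, with no cancellation between tasks. The charge $j\alpha$ also absorbs the estimation error of entry $j$, so the list adds only a logarithmic factor to the sample size. Each task can then use its own determinant potential.

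**A chain of passwords.** In the lower bounds, knowing password $i-1$ lets the learner read password $i$. Only the last password earns the full reward. A wrong hypothesis must incur its Bellman error at a state that displays a password it gets wrong. We spread these states over the horizon, with $d$ at each step.

**Finding the mistake quickly.** A two-action episode is too short to type the whole chain. Instead, the environment bisects until it finds a correct password followed by an incorrect one. This refutes the hypothesis being played while revealing only one new password.

**Making the values linear.** We replace exact agreement by a quadratic function of Hamming distance. Bisection ensures that each state depends on only logarithmically many passwords, so few monomials are needed.

## 7 Conclusion

The round complexity of sample-efficient learning in finite, bounded Bilinear classes has a sharp threshold at $dH$. Pooling data across tasks does not raise this threshold, and a shared low-rank representation does not lower it in the worst case.

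We leave open the exact sample complexity just above $dH$ rounds and the polylogarithmic gap in Theorem 5.5. Our lower bounds also do not address Bellman-complete classes or low-rank transitions.

## References

Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

Anonymous. Provably efficient multi-task reinforcement learning in large state spaces. Double-blind submission, n.d.

E. Balkanski, Y. Singer. The adaptive complexity of maximizing a submodular function. STOC, 2018.

R. Canetti, B. Riva, G. Rothblum. Practical delegation of computation using multiple servers. CCS, 2011.

S. Du, S. Kakade, J. Lee, S. Lovett, G. Mahajan, W. Sun, R. Wang. Bilinear classes: A structural framework for provable generalization in RL. ICML, 2021.

J. Hu, X. Chen, C. Jin, L. Li, L. Wang. Near-optimal representation learning for linear bandits and linear RL. ICML, 2021.

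J. Huang, J. Chen, L. Zhao, T. Qin, N. Jiang, T.-Y. Liu. Towards deployment-efficient reinforcement learning: Lower bound and optimality. ICLR, 2022.

N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. ICML, 2017.

E. Johnson, C. Pike-Burke, P. Rebeschini. Sample-efficiency in multi-batch reinforcement learning: The need for dimension-dependent adaptivity. ICLR, 2024.

R. Lu, A. Zhao, S. Du, G. Huang. Provable general function class representation learning in multitask bandits and MDPs. NeurIPS, 2022.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. Journal of Complexity, 1994.

D. Qiao, Y.-X. Wang. Near-optimal deployment efficiency in reward-free reinforcement learning with linear function approximation. ICLR, 2023.

G. Weisz, P. Amortila, C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. ALT, 2021.

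G. Weisz, C. Szepesvári, A. György. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. ALT, 2022.

N. Xiong, Z. Wang, Z. Yang. A general framework for sequential decision-making under adaptivity constraints. ICML, 2024.

## A Proof of Theorem 5.2

Set
$$R=\Lambda^{2/\gamma},\qquad\lambda=\frac{\alpha^2}{RH^2C_W^2},\qquad\beta=\frac{\alpha^2}{RH^2T(1+\ln K)},$$
$$n=\left\lceil\frac{4C_l^2}{\beta}\Big(1+\frac{\ln(2TH|\mathcal G|/\delta)}{M}\Big)+\frac8{\epsilon^2}\ln\frac{4MT}\delta\right\rceil.$$
The algorithm uses $MT(H+1)n$ episodes, which gives the stated count. Write $x_{m,h,t}=X_{m,h}(f_{m,t})$ and
$$E_{m,t}(g)=\sum_{h=1}^H\sum_{\tau<t}\langle\Delta_{m,h}(g),x_{m,h,\tau}\rangle^2.$$

**Lemma A.1 (Concentration).** *With probability at least $1-\delta$, the following hold in every round:*

- *$g^*\in\mathcal G^{(t)}$;*
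- *every $g\in\mathcal G^{(t)}$ satisfies $\frac1M\sum_mE_{m,t}(g)\le4HT\beta$;*
- *every recorded return is within $\epsilon/4$ of its mean.*

*Proof.* Fix $g,h,t$ and condition on the earlier rounds. By (2), the errors
$$\xi_m=\hat l_{m,h,t}(g)-\langle\Delta_{m,h}(g),x_{m,h,t}\rangle$$
are independent, centered and sub-Gaussian with variance proxy $\sigma^2=C_l^2/n$. For an independent standard normal $Z$,
$$\mathbb Ee^{\xi_m^2/(4\sigma^2)}=\mathbb Ee^{Z\xi_m/(\sqrt2\sigma)}\le\mathbb Ee^{Z^2/4}=\sqrt2.$$
Hence $\sum_m\xi_m^2\le4\sigma^2(M+z)$ with probability at least $1-e^{-z}$. By a union bound, $\frac1M\sum_m\xi_m^2\le\beta$ for all $g,h,t$, with probability at least $1-\delta/2$.

The first claim follows because $\Delta_{m,h}(g^*)=0$. For $g\in\mathcal G^{(t)}$ and $\tau<t$, the triangle inequality gives $\frac1M\sum_m\langle\Delta_{m,h}(g),x_{m,h,\tau}\rangle^2\le4\beta$, which proves the second. By Hoeffding's inequality, the third fails with probability at most $\delta/2$. ∎

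We work on this event from now on.

**Lemma A.2 (Optimism).** *In every round, $\frac1M\sum_m(V_m^*-U_{m,t})_+\le\alpha$.*

*Proof.* Since $(K-1)\alpha\ge1$, entry $K$ never beats entry $1$ in (3). So $U_{m,t}$ is attained among the first $K-1$ entries. The feasible list $(g^*,g_1,\dots,g_{K-1})$ therefore gives task $m$ the score
$$\max\{V_m^*,U_{m,t}\}-\alpha=U_{m,t}+(V_m^*-U_{m,t})_+-\alpha.$$
Sum over $m$ and use the optimality of the chosen list. ∎

Let $A_{m,h,t}=\lambda I+\sum_{\tau<t}x_{m,h,\tau}x_{m,h,\tau}^\top$. Call round $t$ *quiet* for task $m$ if $\|x_{m,h,t}\|^2_{A_{m,h,t}^{-1}}\le R$ for all $h$.

**Lemma A.3.** *Every task has at least $\gamma dH/2$ quiet rounds.*

*Proof.* Fix $m$ and $h$. The determinant of $A_{m,h,t}$ never decreases, and each violation at step $h$ multiplies it by more than $1+R$. By the AM–GM inequality, its total growth factor is at most
$$\Big(1+\frac{TC_X^2}{d\lambda}\Big)^d=(1+R(\Lambda-1))^d\le((1+R)\Lambda)^d\le(1+R)^{d(1+\gamma/2)}.$$
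So step $h$ has at most $d(1+\gamma/2)$ violations. Sum over $h$ and subtract from $T$. ∎

Now let $t$ be quiet for $m$, and let $f=f_{m,t}=g_j$ attain $U_{m,t}$. Telescoping the Bellman errors, then using (1) and Cauchy–Schwarz, gives
$$\begin{aligned}V_m(f)-V_m^{\pi_{m,f}}&\le\sqrt R\sum_h\|\Delta_{m,h}(f)\|_{A_{m,h,t}}\\&\le\alpha+\sqrt{RH\,E_{m,t}(f)}\\&\le\alpha+j\alpha+\frac{RH\,E_{m,t}(f)}{4j\alpha}.\end{aligned}$$
Since $V_m(f)-j\alpha=U_{m,t}$, we obtain
$$V_m^*-V_m^{\pi_{m,f}}\le Z_{m,t}:=(V_m^*-U_{m,t})_++\alpha+\sum_{i=1}^K\frac{RH\,E_{m,t}(g_i)}{4i\alpha}.$$
The quantity $Z_{m,t}$ is defined and nonnegative in every round, quiet or not. By Lemmas A.1 and A.2,
$$\frac1M\sum_mZ_{m,t}\le2\alpha+\frac{RH^2T\beta(1+\ln K)}\alpha=3\alpha.$$

By Lemma A.3, the best policy tried in task $m$ has suboptimality at most $\frac{2}{\gamma dH}\sum_tZ_{m,t}$. The average of this over tasks is at most $6\alpha(1+\gamma)/\gamma=\epsilon/2$. Selecting by recorded returns loses at most another $\epsilon/2$. ∎

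## B Proofs of the Lower Bounds

Let $\Sigma=\{0,1\}^L$. Each family consists of environments $\mathcal M_\kappa$ on a common state space, indexed by a chain of passwords $\kappa\in\Sigma^P$. We take $\mathcal G=\Sigma^P$, and hypothesis $g$ predicts the optimal $Q$-functions of $\mathcal M_g$. Realizability therefore holds at every state. To *end* an episode means to enter an absorbing state with zero reward.

### B.1 Passwords are learned one at a time

Consider a simulator that generates episodes without knowing $\kappa$, using two operations.

- A **guess** $(i,y)$ returns whether $y=\kappa_i$.
- A **reveal** at $i$ returns $\kappa_{1:i}$. It is allowed only if $i=1$ or position $i-1$ was guessed correctly earlier in the episode.

A *stage* is a sequence of guesses followed by at most one reveal. After learning, we run one *test episode*, using the returned policy of a uniformly random task.

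**Lemma B.1.** *Suppose every episode can be simulated with at most $\mu$ stages and $\nu$ guesses, and $\mu(T+1)\le P$. For uniform $\kappa$, the test episode guesses $\kappa_P$ correctly with probability at most $\nu(N+1)2^{-L}$. The same holds if the test is replaced by one direct guess of $\kappa_P$.*

*Proof.* Treat the test as round $T+1$. Give stage $j$ of an episode in round $t$ the level $p=\mu(t-1)+j-1$, so that $p<P$. Call a guess *premature* if its position exceeds its level. Define an ideal run in which all premature guesses are answered "wrong".

In the ideal run, answers at level $p$ depend only on $\kappa_{1:p}$. A reveal at level $p$ shows at most $\kappa_{1:p+1}$. All earlier rounds, and all earlier stages of the same episode, have smaller levels. So whether a guess is made at level $p$, and what it is, depends only on $\kappa_{1:p}$ and independent randomness.

Each premature guess in the ideal run is therefore correct with probability $2^{-L}$. There are at most $\nu(N+1)$ guesses. If no premature guess is correct, the real and ideal runs coincide. Finally, every guess at position $P$ is premature. ∎

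The next three constructions use **hint states** $(i,\sigma)$, where $\sigma\in\Sigma^i$. A hint state is absorbing and has a *due step* $h(i)$. In $\mathcal M_\kappa$ it pays $\mathbf 1\{\sigma\ne\kappa_{1:i}\}$ at that step and nothing otherwise. Thus
$$V_{h,g}(i,\sigma)=\mathbf 1\{\sigma\ne g_{1:i},\ h\le h(i)\}.$$
Only hints with $\sigma=\kappa_{1:i}$ will be reachable. They pay nothing, and
$$\mathcal E_{h,g}(i,\kappa_{1:i})=\mathbf 1\{h=h(i)\}\,\mathbf 1\{g_{1:i}\ne\kappa_{1:i}\}.\tag{4}$$

### B.2 Proof of Theorem 5.3

Let $P=dH$ and $h(i)=\lceil i/d\rceil$. The first action is a chain $f\in\Sigma^P$. If $f=\kappa$, the episode ends with reward $1$. Otherwise it moves to the hint $(i(f),\kappa_{1:i(f)})$, where $i(f)$ is the first position at which $f$ is wrong.

Hypothesis $g$ predicts $\mathbf 1\{f=g\}$ for the first action, so it plays $g$. If $g\ne\kappa$, its on-policy Bellman error is $1$ at step $h(i(g))$ and $0$ elsewhere. Index the coordinates at step $h$ by the $d$ positions due at $h$, and put
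$$W_h(g)_i=\mathbf 1\{g_{1:i}\ne\kappa_{1:i}\},\qquad X_h(f)_i=\mathbf 1\{i(f)=i\},\qquad X_h(\kappa)=0.$$
Let the discrepancy be $\mathbf 1\{\sigma\ne g_{1:i}\}$ if $s_{h+1}$ is a hint $(i,\sigma)$ due at $h$, and $0$ otherwise. With $\pi_{\rm est}(f)=\pi_f$, conditions (1) and (2) hold. Taking $M$ identical copies gives rank $1$.

An episode is one stage with $P$ guesses, and earning a reward requires guessing $\kappa_P$. A learner that solves the family does so in the test with probability at least $1/4$. Apply Lemma B.1 with $\mu=1$ and $\nu=dH$. ∎

### B.3 Proof of Theorem 5.4

Put
$$P=d(H-qL-1)-1,\qquad h(i)=qL+1+\lceil(i+1)/d\rceil.$$
Then $(1-\gamma)dH+1\le P\le dH$. All due steps lie in $[qL+2,H]$, and at most $d$ positions share one.

**The MDP.** The first $qL$ steps form a search phase. A guess is made by typing $L$ bits, and is followed by a verdict. The state records the step and all typed bits and verdicts. The state space contains every such transcript, including those that cannot occur under $\kappa$.

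Start with $(u,v)=(0,P)$ and request a guess at position $v$. If it is correct, the search stops. Otherwise, while $v-u>1$, request a guess at $i=\lfloor(u+v)/2\rfloor$. Set $u=i$ if it is correct and $v=i$ if it is wrong. This takes at most $q-1$ guesses, and the remaining search steps are idle.

Call a transcript *loyal to $g$* if every typed bit equals the corresponding bit of $g$. Verdicts play no role in this definition. At step $qL+1$ there are two actions.

- **Quit** ends the episode with reward $1/2$.
- **Appeal** ends it with reward $1$ if the transcript is loyal to $\kappa$. Otherwise it leads to the hint $(v,\kappa_{1:v})$.

**The hypotheses.** Backward induction in $\mathcal M_g$ gives the following values. Quitting is worth $1/2$. Appealing is worth $1$ at transcripts loyal to $g$, and $0$ at the others. A search action is worth $1$ if the resulting transcript is loyal to $g$, and $1/2$ otherwise.

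**The rank.** We compute $\mathcal E_{h,g}$ at the states reachable in $\mathcal M_\kappa$. During the search, $\pi_g$ keeps a loyal transcript loyal, and a disloyal transcript stays disloyal. The residual is therefore zero.

At step $qL+1$ there are three cases.

- The transcript is not loyal to $g$. Then $\pi_g$ quits and receives the predicted $1/2$.
- It is loyal to both $g$ and $\kappa$. Then $\pi_g$ appeals and receives the predicted $1$.
- It is loyal to $g$ but not to $\kappa$. By reachability, the first guess was wrong, and so was the guess at the final $v$. Thus $g_v\ne\kappa_v$. The appeal leads to a hint that $g$ values at $1$.

The residual is zero in each case. So the only nonzero residuals are those in (4), and at each step they are supported on at most $d$ fixed states. Let $X_h(\pi)$ list the probabilities of these states and let $W_h(g)$ list the residuals there. This gives Bellman rank at most $d$, with the stated constants.

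**The bound.** An episode is one stage with at most $q$ guesses. Its reveal is allowed, because $v-1=u$ is either $0$ or a correctly guessed position. The optimal value is $1$, while an episode that does not guess $\kappa_P$ earns at most $1/2$. A learner that solves the family therefore guesses $\kappa_P$ in the test with probability at least $1/4$. Lemma B.1 gives $q(N+1)2^{-L}\ge1/4$. ∎

### B.4 Proof of Theorem 5.6

Keep $P$ from B.3, and use a chain of $MP$ passwords. Set $\kappa_0=g_0=0^L$ for all chains, and put $\zeta=2^{-L}$ and $b_m=(m-1)P$. Task $m$ uses positions $b_m,\dots,b_m+P$, with due steps
$$h(i)=qL+1+\lceil(i-b_m+1)/d\rceil.$$

Its search phase begins with a *gate*, which is a guess at position $b_m$.

- If the guess is correct, the search of B.3 proceeds from $(u,v)=(b_m,b_m+P)$.
- If it is wrong, the episode ends with reward $1$ with probability $1-\zeta$. Otherwise it sets $v=b_m$ and idles until step $qL+1$.

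Quitting and appealing are unchanged, and loyalty includes the gate bits. There are at most $q$ guesses.

**Bellman rank.** The predictions of $g$ are as before, except that a disloyal action during the gate is worth $1-\zeta/2$. Residuals before step $L$ vanish.

At step $L$, suppose the first $L-1$ bits already disagree with $\kappa_{b_m}$, so the gate fails. The expected reward plus next predicted value is then $1$ if the state is loyal to $g$, and $1-\zeta/2$ otherwise. Both match the prediction. Hence only one state at step $L$ can have a nonzero residual.

After the gate, the argument of B.3 applies. It also covers a failed gate, since a transcript loyal to $g$ then has $g_v\ne\kappa_v$ at $v=b_m$. Each task thus has Bellman rank at most $d$.

**Shared rank.** At step $L$, we can take every $W_{m,L}(g)$ to be a multiple of the first basis vector. At a due step,
$$W_{m,h}(g)=\big(\mathbf 1\{i\ge i(g)\}\big)_i,$$
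where $i$ ranges over $d$ consecutive positions and $i(g)$ is the first wrong position, or $\infty$ if there is none. This vector has equal entries unless $b_m<i(g)\le b_m+P$, which holds for at most one $m$. The rank across tasks is therefore at most $2$.

**The bound.** Suppose $g_{MP}\ne\kappa_{MP}$. Since $g_0=\kappa_0$, some task has $g_{b_m}=\kappa_{b_m}$ and $g_{b_m+P}\ne\kappa_{b_m+P}$. In that task $\pi_{m,g}$ passes the gate, appeals and earns $0$, while the optimal value is $1$. A successful proper learner must therefore guess $\kappa_{MP}$.

Make every failed gate end its episode with reward $1$. This changes the law of the run by at most $N\zeta$ in total variation. Every episode is now one stage with at most $q$ guesses, and $T+1\le MP$. Lemma B.1 gives
$$\tfrac12\le q(N+1)2^{-L}+N2^{-L},$$
which implies the claim. ∎

### B.5 Proof of Theorem 5.5

Put $\mu=2D^2+2$ and $w=\lfloor d/(D+1)^3\rfloor$. Let $P$ be the largest power of two not exceeding $w\lfloor H/\mu\rfloor$. Since $D\ge2$, both floors are positive, and
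$$\frac P\mu\ge\frac{dH}{8(D+1)^3\mu^2}\ge\frac{dH}{170D^7}\ge T+1.$$
Split the positions into consecutive *blocks* of size $w$, the last possibly shorter. Split the steps into consecutive *windows* of length $\mu$. Block $j$ is assigned window $j$.

For a dyadic interval $I\subseteq(0,P]$, let $\mathrm{Ends}(I)$ be the set of right endpoints of the dyadic subintervals of $(0,P]$ that contain $I$. It has at most $\log_2P+1\le q$ elements.

**A similarity function.** On $[0,D]$, define
$$\rho(x)=\tfrac12\big(1+(1-x/D)^2\big).$$
This function is decreasing and log-convex, with $\rho(0)=1$ and $\rho(1)\le1-1/(2D)$. Log-convexity gives $\rho(x)\rho(x')\le\rho(x+x')$ when $x+x'\le D$. By monotonicity, $\rho(x)\rho(x')\le\rho(z)$ for all $x,x',z\in[0,D]$ with $z\le x+x'$.

For a set $J$ of at most $q$ positions, let $\rho_J(f,g)$ be $\rho$ applied to the number of bits in which $f_J$ and $g_J$ differ. For $J\subseteq J^+$ with $|J^+|\le q$, the triangle inequality for Hamming distance gives
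$$\rho_J(y,f)\,\rho_{J^+}(f,g)\le\rho_J(y,g).\tag{5}$$

**States and values.** Actions are chains $f\in\Sigma^P$. A state records the step, the number of moves made, an integer $u$, a set $J$ of positions, guesses $y\in\Sigma^J$ and a scale $c\in(0,1]$. It determines a set $J^+$ as follows.

- Initially $u=0$, $J=\emptyset$ and $c=1$, and we put $J^+=\{P\}$.
- Later, let $v=\min J$. If $v>u+1$, put $J^+=J\cup\{(u+v)/2\}$.
- If $v=u+1$, the state is a *leaf* and $J^+=J$. A leaf also displays a password $\sigma\ne y_v$.

A state is *active* if the current step lies in the window of the block containing $u+1$. Otherwise it is *waiting*. Define
$$V_g(s)=c\,\rho_J(y,g).$$
At a waiting state, put $Q_g(s,f)=V_g(s)$. At an active state, put
$$Q_g(s,f)=c\,\rho_J(y,f)\,\rho_{J^+}(f,g),\tag{6}$$
with one exception. At a leaf, an action with $f_J=y$ is an *appeal*. For an appeal, multiply (6) by the indicator that $g_v$ agrees with $y_v$ at the first bit where $y_v$ and $\sigma$ differ.

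By (5), $Q_g(s,f)\le V_g(s)$. The action $f=g$ attains equality, because if it is an appeal then $g_J=y$ and the indicator is $1$. Therefore
$$\max_fQ_g(s,f)=V_g(s)\quad\text{for all }g\text{ and }s.\tag{7}$$

**Dynamics of $\mathcal M_\kappa$.** A waiting state only advances the step. An action $f$ at an active state is a *move*. It ends the episode with a Bernoulli reward of mean $Q_\kappa(s,f)$ in three cases:

1. it is an appeal;
2. $f_{J^+}=\kappa_{J^+}$;
3. it is the $\mu$-th move.

Otherwise there is no reward. Let $v'$ be the smallest position of $J^+$ at which $f$ is wrong. The next state has
$$u'=\max\big(\{u\}\cup\{i\in J^+:i<v'\}\big),\quad J'=\{i\in J^+:i\ge v'\},\quad y'=f_{J'},\quad c'=c\rho_J(y,f).$$
If it is a leaf, it displays $\sigma=\kappa_{v'}$.

After the first move, the following invariant holds: $(u,v]$ is dyadic, $J=\mathrm{Ends}((u,v])$ and $y_v\ne\kappa_v$. To see this, note that the points of $J^+$ cut $(u,P]$ into dyadic pieces. These are the two halves of $(u,v]$, or $(u,v]$ itself at a leaf, followed by right halves of its ancestors. The new interval $(u',v']$ is one of these pieces, and its set $\mathrm{Ends}$ is $J'$.

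The integer $u$ never decreases. Moves within a window start at its first step, and there are at most $\mu$ moves in total. So no window is overrun, and the episode ends by step $H$.

The common state space is the union, over all $\kappa$, of the reachable states. At a state that is unreachable in $\mathcal M_\kappa$, every action ends the episode with a Bernoulli reward of mean $Q_\kappa(s,f)$. The absorbing state has value zero under every $g$.

A continuing move discards only positions at which $f$ agrees with $\kappa$. Hence $V_\kappa(s')=Q_\kappa(s,f)$. Together with (7), this verifies the Bellman optimality equations at every state. Thus $Q^*=Q_\kappa$ and $V^*=V_\kappa$, and the optimal value is $1$.

**Linearity.** We claim that, at a state in window $j$, the values depend on $g$ only through the positions in $\mathrm{Ends}((i-1,i])$ for some $i$ in block $j$.

For an active state, take $i=u+1$. A waiting state was created by a move from $u$ to some $u'>u$. Its interval is the right half of a dyadic interval $I$ containing $u+1$, so its set of positions is $\mathrm{Ends}(I)$. Every window in which it waits belongs to a block that meets $[u+1,u'+1]\subseteq I$. Any $i$ in that intersection proves the claim.

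Encode bits as $\pm1$. Each value is then a polynomial of degree at most $3$ in at most $D$ bits of $g$. Let $\theta_h(g)$ list, without repetition, the multilinear monomials of degree at most $3$ for these sets of bits, as $i$ ranges over the block assigned to step $h$. There are at most $w(D+1)^3\le d$ of them.

Take the coefficient vectors of $Q_g(s,f)$ and $V_g(s)$ as the features $\phi(s,f)$ and $\psi(s)$, padding with zeros. They do not depend on $\kappa$. By Parseval's identity they have norm at most $1$, and $\|\theta_h(g)\|_2\le\sqrt d$.

**The bound.** After the first move, a continuing move with $f_J=y$ occurs at a non-leaf state and halves $v-u$. So any $q$ consecutive continuing moves after the first include one with $f_J\ne y$. Such a move multiplies $c$ by at most $1-1/(2D)$. Moves $2,\dots,\mu-1$ form $2DL$ groups of $q$ moves. At move $\mu$, therefore,
$$c\le\big(1-1/(2D)\big)^{2DL}\le2^{-L}.$$

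Set the rewards in case 3 to zero. This changes the law of the run, including the test, by at most $(N+1)2^{-L}$ in total variation. Appeals at reachable states already pay zero, because $\sigma=\kappa_v$. The only remaining reward is in case 2. It requires guessing $\kappa_P$, and its mean $c\rho_J(y,f)$ is known to the simulator.

Each move is now one stage with at most $q$ guesses. Its reveal is allowed, because $u'$ is either $0$ or a position guessed correctly in this episode. A learner that solves the family has expected test reward at least $1/4$. Lemma B.1 with $\nu=q\mu$ gives
$$\tfrac14\le(q\mu+1)(N+1)2^{-L}.$$
Since $4(q\mu+1)\le11D^3$, the theorem follows. ∎
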